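\documentclass[journal,a4paper,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Optimality Proof for Quantitative\\
Two-Phase Reach-Avoid Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a quantitative two-phase reach-avoid problem, a discrete-time system with
set-valued dynamics has to visit two targets in order at the least worst-case
cost. Weber and Knoll showed that, given memoryless optimal controllers for two
suitably chosen reach-avoid problems, it is optimal to run one after the other.
We give a simpler, self-contained proof under the same hypotheses, with
arbitrary state and input sets and costs in $[0,\infty]$. A supposedly better
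controller is refuted by a single run along which one strict inequality is
preserved. The proof needs no approximation or limit, and it does not presuppose
that an optimal two-phase controller exists. It extends to $N$ ordered targets,
provided each of the $N$ subproblems has a memoryless optimal controller.
\end{abstract}

\section{Introduction}
\label{s:introduction}

A feedback controller is expected to complete its task despite disturbances, and
to do so cheaply. Abstraction-based synthesis \cite{Tabuada,RWR} provides
guarantees of the first kind. Symbolic Optimal Control \cite{RR} adds bounds on
the worst-case cost, in particular for the task of reaching one target while
avoiding obstacles.

Several works treat tasks with more than one target. On finite systems such a
task can be reduced to reachability by forming a product with an automaton
\cite{LP,MRZ}. In continuous time and on a finite horizon, backward recursions
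over an ordered list of targets are established in \cite{CLY,HSH}, for
objectives without an accumulated running cost. Weber and Knoll \cite{WK} treat
two targets with accumulated cost on arbitrary transition systems, and they
apply their result to travelling salesman problems in \cite{WKtsp}.

Their motivating example is a vehicle that delivers to two areas. The cheapest
way into the first area may leave the vehicle badly placed for the second. The
remedy is to solve the second phase first and to charge its value as a terminal
cost in the first phase. The main theorem \cite[Th.~III.1]{WK} states that
memoryless optimal controllers for these two subproblems combine into an optimal
controller for the whole task.

The proof in \cite{WK}, the only published one known to us, first derives an
exact formula for the performance of the combined controller, using a case
distinction and two limit arguments. It then takes an optimal two-phase
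controller as given, alters its stopping signal, restarts it in the first
target, and joins two nearly worst-case runs in a third limit argument. Another
route would be to add a memory bit to the state and to invoke the fixed-point
theorem of Reissig and Rungger \cite[Th.~IV.1]{RR}. This moves the work into
that theorem, whose proof glues together a family of $\varepsilon$-optimal
controllers and builds a disturbance strategy with tolerances
$2^{-t}\varepsilon$.

The proof in this paper needs only the easy half of the performance formula. It
then shows that the disturbance can keep the quantity
\[
\text{cost paid so far}\;+\;\text{value function of the current phase}
\]
strictly above any number that it exceeds initially, whatever the controller
does. This finishes the proof, since the total cost is at least this quantity at
the stopping time. The competing controller is never altered or restarted, there
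are no tolerances or limits, and finite and infinite optimal costs are covered
by the same argument.

The theorem and the controller are those of \cite{WK}, as is the splitting of a
run at the switching time. Tracking cost plus value is classical in dynamic
programming \cite{Bellman}, and the closest earlier use is the disturbance
construction in \cite[Th.~IV.1]{RR}. Preserving a condition move by move is also
the device behind the determinacy of open games \cite{GS}. Our contribution is
to reduce the theorem to one such induction, applied directly to the two given
value functions. No cited result is used in the proofs.

Section~\ref{s:prelim} fixes the setting. Section~\ref{s:main} contains the
theorem, its proof and the extension to several targets. Two examples follow in
Section~\ref{s:examples}, and Section~\ref{s:conclusions} concludes.

\section{Preliminaries}
\label{s:prelim}

The definitions are those of \cite{WK}, which builds on \cite{RR}.

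\subsection{Basic notation}

We write $\Z_+$ for the non-negative integers, $[a;b]$ for
$\{a,\dots,b\}$ and $[a;b[$ for $\{a,\dots,b-1\}$. A \emph{signal} is a map $x$
on $\Z_+$, and its shift is $(\sigma^\tau x)(t)=x(t+\tau)$. A set-valued map,
written with $\rightrightarrows$, is \emph{strict} if none of its values is
empty. Sums and suprema of costs are taken in $[0,\infty]$.

\subsection{System, controller and closed loop}

A \emph{system} $(X,U,F)$ consists of non-empty sets $X$ and $U$ and a strict
map $F\colon X\times U\rightrightarrows X$. A \emph{controller} is a strict map
\[
\nu\colon\bigcup_{t\in\Z_+}\bigl(X^{[0;t]}\times U^{[0;t[}\bigr)
\rightrightarrows U\times\{0,1\}.
\]
It issues an input and a bit, where the bit $1$ means ``stop''. It is
\emph{memoryless} if it depends only on the current state, in which case we
write $\nu(x(t))$ for its value.

A \emph{run of $\nu$ from $p\in X$} is a triple of signals $(u,v,x)$ with
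$x(0)=p$ and
\[
(u(t),v(t))\in\nu\bigl(x|_{[0;t]},u|_{[0;t[}\bigr),\qquad
x(t+1)\in F(x(t),u(t))
\]
for all $t\in\Z_+$. The run \emph{stops at} $T=\min v^{-1}(1)$ if $v\neq0$.
Since $\nu$ and $F$ are strict, every finite initial segment that obeys these
rules can be continued to a run.

\subsection{Optimal control problem}

An \emph{optimal control problem} $\Pi=(X,U,F,G,g)$ is a system together with a
\emph{running cost} $g\colon X\times X\times U\to[0,\infty]$ and a
\emph{trajectory cost} $G\colon\bigcup_{T\in\Z_+}X^{[0;T]}\to[0,\infty]$. For
the run under discussion we abbreviate
\[
\Sigma_t=\sum_{s=0}^{t-1}g(x(s),x(s+1),u(s)).
\]
Its \emph{total cost} is $J(u,v,x)=\Sigma_T+G(x|_{[0;T]})$ if it stops at $T$,
and $J(u,v,x)=\infty$ if it never stops. Obstacles are modelled by infinite
values of $g$.

\subsection{Solution of an optimal control problem}

The \emph{closed-loop performance} $L$ and the \emph{value function} $V$ of
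$\Pi$ are
\[
L(p,\nu)=\sup\{J(u,v,x)\mid (u,v,x)\text{ is a run of $\nu$ from $p$}\},
\qquad V(p)=\inf_\nu L(p,\nu),
\]
where the infimum is over all controllers. A controller $\nu$ is \emph{optimal}
if $L(\cdot,\nu)=V$. For a problem named $\Pi_i$ we write $G_i$, $J_i$, $L_i$
and $V_i$. All problems that occur together share the data $X$, $U$, $F$ and
$g$.

\subsection{The classical reach-avoid problem}

\begin{definition}
Let $A\subseteq X$ be non-empty and $H\colon X\to[0,\infty]$. In the
\emph{reach-avoid problem associated with $A$ and $H$}, the trajectory cost
depends only on the final state $q$. It is $G(q)=H(q)$ for $q\in A$ and
$G(q)=\infty$ for $q\notin A$.
\end{definition}

\section{Quantitative two-phase reach-avoid problems}
\label{s:main}

We define the problem in Section~\ref{ss:definition} and prove the theorem of
Weber and Knoll in Section~\ref{ss:structure}. The extension in
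Section~\ref{ss:several} is not needed for that proof.

\subsection{Problem definition}
\label{ss:definition}

\begin{definition}
\label{def:twophase}
Let $A_1,A_2\subseteq X$ be non-empty and $G_0\colon X\to[0,\infty]$. The
\emph{two-phase reach-avoid problem associated with $A_1$, $A_2$ and $G_0$} has
the trajectory cost
\begin{equation}
\label{e:G}
G(x|_{[0;T]})=
\begin{cases}
G_2(x(T)), & \text{if } x([0;T])\cap A_1\neq\emptyset,\\
\infty, & \text{otherwise,}
\end{cases}
\end{equation}
where $G_2=G_0$ on $A_2$ and $G_2=\infty$ elsewhere.
\end{definition}

\subsection{Structure of an optimal controller}
\label{ss:structure}

We first define the combined controller and bound its cost from above.

\begin{proposition}
\label{p:upper}
Let $\Pi$ be the problem in Definition~\ref{def:twophase}, and let $\mu_1$ and
$\mu_2$ be memoryless controllers. Let $\Pi_2$ be the reach-avoid problem
associated with $A_2$ and $G_0$, and $\Pi_1$ the one associated with $A_1$ and
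$L_2(\cdot,\mu_2)$. Let
$D=\{q\in X\mid \mu_1(q)\cap(U\times\{1\})\neq\emptyset\}$ be the set where
$\mu_1$ permits stopping, and define
\begin{equation}
\label{e:mu}
\mu\bigl(x|_{[0;t]},u|_{[0;t[}\bigr)=
\begin{cases}
\mu_1(x(t)), & \text{if } x([0;t])\cap D=\emptyset,\\
\mu_2(x(t)), & \text{otherwise.}
\end{cases}
\end{equation}
Then $L(\cdot,\mu)\le L_1(\cdot,\mu_1)$.
\end{proposition}

This is the controller of \cite{WK}, where the first case of \eqref{e:mu} is
written as $w([0;t])=\{0\}$ with $w$ the second component of $\mu_1\circ x$. The
main result is as follows.

\begin{theorem}[{Weber and Knoll \cite[Th.~III.1]{WK}}]
\label{th:main}
In the setting of Proposition~\ref{p:upper}, suppose that $\mu_1$ is optimal for
$\Pi_1$ and $\mu_2$ is optimal for $\Pi_2$. Then $\mu$ is optimal for $\Pi$, and
$V=V_1$.
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{p:upper}]
Let $L_1(p,\mu_1)<\infty$ and let $(u,v,x)$ be a run of $\mu$ from $p$. Before
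$x$ meets $D$, the run obeys $\mu_1$ and does not stop. Every run of $\mu_1$
from $p$ stops, so $x$ meets $D$ at some first time $\tau$. Some run of $\mu_1$
has the same first $\tau$ transitions and stops at $\tau$, whence
\begin{equation}
\label{e:switch}
\Sigma_\tau+G_1(x(\tau))\le L_1(p,\mu_1)<\infty .
\end{equation}
In particular $x(\tau)\in A_1$. The run shifted by $\tau$ is a run of $\mu_2$
from $x(\tau)$, so \eqref{e:G} gives
\[
J(u,v,x)=\Sigma_\tau+J_2(\sigma^\tau u,\sigma^\tau v,\sigma^\tau x)
\le\Sigma_\tau+L_2(x(\tau),\mu_2)=\Sigma_\tau+G_1(x(\tau)).
\]
Now apply \eqref{e:switch}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Proposition~\ref{p:upper} gives $V\le L(\cdot,\mu)\le V_1$, so it remains to
show $V_1\le V$. In $\Pi_i$ a controller may stop at once, or it may apply an
input $a$ for one step and then follow the optimal controller $\mu_i$. Hence,
for all $q\in X$ and $a\in U$,
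\begin{equation}
\label{e:onestep}
V_i(q)\le G_i(q),\qquad
V_i(q)\le\sup_{y\in F(q,a)}\bigl(g(q,y,a)+V_i(y)\bigr).
\end{equation}
In particular, $V_1\le G_1=V_2$ on $A_1$.

Suppose that $c:=L(p,\nu)<V_1(p)$ for some state $p$ and controller $\nu$. We
construct a run of $\nu$ from $p$ such that
\begin{equation}
\label{e:invariant}
c<\Sigma_t+V_{i(t)}(x(t))\qquad\text{for all }t\in\Z_+,
\end{equation}
where $i(t)=2$ if $x([0;t])$ meets $A_1$, and $i(t)=1$ otherwise. For $t=0$ this
holds because $V_1\le V_2$ on $A_1$. If it holds at time $t$, take any
$(u(t),v(t))$ permitted by $\nu$. A supremum exceeds $c$ only if one of its
terms does, so \eqref{e:onestep} provides $x(t+1)\in F(x(t),u(t))$ with
\[
c<\Sigma_{t+1}+V_{i(t)}(x(t+1)).
\]
The index can change only from $1$ to $2$ and only at a state in $A_1$, where
$V_1\le V_2$. Thus \eqref{e:invariant} holds at time $t+1$.

Being a run of $\nu$ from $p$, this run costs at most $c<\infty$. It therefore
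stops at some time $T$, and $i(T)=2$ by \eqref{e:G}. We obtain the contradiction
\[
c<\Sigma_T+V_2(x(T))\le\Sigma_T+G_2(x(T))=J(u,v,x)\le c. \qedhere
\]
\end{proof}

\emph{Remark.} In \cite[Prop.~III.1]{WK} the bound of
Proposition~\ref{p:upper} is stated as an equality. For optimal $\mu_1$ and
$\mu_2$, equality follows from Theorem~\ref{th:main}. Without optimality it can
fail if $\mu_1$ offers both bits at the same state. For example, let
$X=A_1=A_2$ be a single point, let $g=0$ and $G_0=0$, let $\mu_2$ stop at once,
and let $\mu_1$ offer both bits. Then $L(\cdot,\mu)=0$ and
$L_1(\cdot,\mu_1)=\infty$.

\subsection{Several target sets}
\label{ss:several}

The case of more than two targets is posed as an open question in
\cite[Sec.~V]{WK}. The proof above covers it once the index is allowed to count
further.

Let $N\ge2$, let $A_1,\dots,A_N\subseteq X$ be non-empty, and let
$G_0\colon X\to[0,\infty]$. In the \emph{$N$-phase problem},
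$G(x|_{[0;T]})=G_0(x(T))$ if there are \emph{visiting times}
$0\le s_1\le\dots\le s_N=T$ with $x(s_j)\in A_j$ for all $j$. Otherwise
$G(x|_{[0;T]})=\infty$.

For sets $B_1,\dots,B_{N-1}\subseteq X$ and a state signal $x$, put $\tau_0=0$
and
\[
\tau_j=\inf\{t\ge\tau_{j-1}\mid x(t)\in B_j\},\qquad
i_B(t)=1+\bigl|\{j\in[1;N-1]\mid\tau_j\le t\}\bigr|,
\]
with $\inf\emptyset=\infty$. The counter $i_B(t)$ depends only on $x|_{[0;t]}$.

\begin{theorem}
\label{th:several}
Put $V_{N+1}=G_0$. For $j=N,\dots,1$, let $\Pi_j$ be the reach-avoid problem
associated with $A_j$ and $V_{j+1}$. Suppose that each $\Pi_j$ has a memoryless
optimal controller $\mu_j$, and let $D_j$ be the set where $\mu_j$ permits
stopping. Then the $N$-phase problem has the value function $V_1$, and
$\mu(x|_{[0;t]},u|_{[0;t[})=\mu_{i_D(t)}(x(t))$ is an optimal controller for it.
\end{theorem}

\begin{proof}
We show $L(\cdot,\mu)\le V_1$ by induction on $N$. The case $N=2$ is
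Proposition~\ref{p:upper}. Let $N>2$, let $V_1(p)<\infty$, and take a run of
$\mu$ from $p$. As in the derivation of \eqref{e:switch}, it first meets $D_1$
at a finite time $\tau$, does not stop earlier, and satisfies $x(\tau)\in A_1$
and $\Sigma_\tau+V_2(x(\tau))\le V_1(p)$. Its shift by $\tau$ is a run of the
controller that the theorem defines for $A_2,\dots,A_N$. By induction, the shift
costs at most $V_2(x(\tau))<\infty$ in that problem. Its visiting times,
increased by $\tau$ and preceded by $s_1=\tau$, are visiting times of the whole
run. Hence $J(u,v,x)\le\Sigma_\tau+V_2(x(\tau))\le V_1(p)$.

Now suppose $c:=L(p,\nu)<V_1(p)$. The inequalities \eqref{e:onestep} hold for
all $N$ subproblems, so $V_j\le V_{j+1}$ on $A_j$. If $i_A$ rises from $j$ to
$k$ at a state $y$, then $y\in A_j\cap\dots\cap A_{k-1}$, and so
$V_j(y)\le V_k(y)$. For the same reason $V_1(p)\le V_{i_A(0)}(p)$. The
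construction in the proof of Theorem~\ref{th:main} therefore yields a run of
$\nu$ from $p$ that satisfies \eqref{e:invariant} with $i=i_A$. Its cost is at
most $c<\infty$, so it stops at some $T$ and has visiting times $s_j$. By
induction on $j$, the times defining $i_A$ satisfy $\tau_j\le s_j\le T$ for
$j\in[1;N-1]$. Thus $i_A(T)=N$, and
\[
c<\Sigma_T+V_N(x(T))\le\Sigma_T+G_N(x(T))=J(u,v,x)\le c,
\]
a contradiction.
\end{proof}

\section{Examples}
\label{s:examples}

The first example illustrates the strict inequality \eqref{e:invariant}, and the
second applies Theorem~\ref{th:several}.

\subsection{A delivery problem without a worst disturbance}

\subsubsection{Control problem}
A vehicle starts at a depot $p$ and must end at $z$. It arrives in the first
area in a pose $r$, which we identify with the cost of driving on to $z$. Let
\[
A_1=\{r\in\mathbb{R}\mid 0\le r<1\}\cup\{5\},\qquad A_2=\{z\},\qquad
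X=\{p,z\}\cup A_1,
\]
and let $U=\{1,2\}$ and $G_0=0$. At $p$, input $1$ costs $1$ and leads to the
pose $5$. Input $2$ costs $2$ and leads to an arbitrary pose $r<1$. From a pose
$r$, both inputs lead to $z$ at cost $r$. The state $z$ is absorbing, at no
cost.

\subsubsection{Solution}
We have $V_2(r)=r$ on $A_1$, and hence
\[
V_1(p)=\min\Bigl\{1+5,\ \sup_{0\le r<1}(2+r)\Bigr\}=3 .
\]
The controller $\mu_i$ that always applies input $2$ and stops exactly on $A_i$
is optimal for $\Pi_i$. By Theorem~\ref{th:main} their combination is optimal,
with worst-case cost $3$ from $p$. Entering $A_1$ as cheaply as possible would
cost $6$ in total.

No run of the combined controller from $p$ costs exactly $3$, so a proof cannot
simply select a worst successor. Ours does not have to. Given $c<3$, any pose
$r<1$ with $2+r>c$ preserves \eqref{e:invariant}.

\subsection{Routing mission with four targets}

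The aircraft in \cite[Sec.~IV-B]{WK} visits three areas $A_1,A_2,A_3$ and then
a runway $A_4$. Weber and Knoll solve the two-phase problem for $A_3,A_4$ and
use its value function as the final cost of the two-phase problem for
$A_1,A_2$. They present this procedure as a heuristic.

By Theorem~\ref{th:main}, the value function that is passed on is the function
$V_3$ of Theorem~\ref{th:several}. The four reach-avoid problems in the
procedure are therefore $\Pi_4,\dots,\Pi_1$. If each is solved optimally by a
memoryless controller, their combination is optimal for the system on which they
are solved. In \cite{WK} this system is a finite abstraction, so the conclusion
concerns the abstraction and not the sampled aircraft model.

\section{Conclusions and Outlook}
\label{s:conclusions}

Given memoryless optimal controllers for the two subproblems, the optimality of
their combination follows from splitting a run at the switching time and
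preserving the inequality \eqref{e:invariant}. Under the corresponding
hypothesis, the same two steps handle any finite ordered list of targets.

The proof uses that all phases share one running cost, so that the cost paid so
far does not depend on when a phase is deemed to end. Phase-dependent costs are
not covered. A counterexample with phase-dependent obstacles in a related
continuous-time setting \cite[Sec.~V]{HSH} suggests that they call for an
additional hypothesis.

\end{document}
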